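\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}

\title{One Time-Invariant Feedback Almost Globally Stabilizes All Bracket Generating Nonholonomic Integrators of
Prescribed Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Systems $\dot h = u$, $\dot z = A(h,z)u$ with $m \ge 2$ inputs, which generalize the Brockett integrator, are considered.
A single static feedback is constructed that depends only on $h$ and on the current value of a goal function. It has no
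clock and no memory, and it does not depend on $A$ or on the dimension of $z$. Suppose that the Lie algebra rank
condition holds on the axis $\{h = 0\}$, that the goal function is smooth and radially unbounded and its restriction to
the axis has one critical point, and that an arbitrary growth bound fixed in advance is satisfied. It is proved that
this point is Lyapunov stable and attracts every solution starting off the axis. The control is smooth off the axis, is
arbitrarily small, and tolerates relative actuator errors up to one half. A local version holds for every bracket
generating driftless system with independent inputs and for all its small perturbations. No rate of convergence is
claimed.
\end{abstract}

\section{Introduction}

Systems of the form
\begin{equation} \label{NI}
  \dot h = v, \quad \dot z = A(h, z) v, \qquad x = (h, z) \in \R^m \times \R^l,
\end{equation}
will be called nonholonomic integrators. The simplest of them, with $m = 2$, $l = 1$ and $A = (-h_2, h_1)$, is the
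Brockett integrator. Chained systems and Carnot groups have this form. Locally, and after a change of input, so does
every driftless system with independent inputs. By Brockett's theorem \cite{Brockett}, no continuous time-invariant
feedback makes a point asymptotically stable for (\ref{NI}). One has to give up time invariance, continuity, or some of
the initial states.

All three options are well developed when the model is known. Smooth periodic stabilizers were constructed by Coron
\cite{Coron}. Discontinuous stabilizers were found for particular systems in \cite{Astolfi,Bloch} and in general in
\cite{CLSS}. Rifford \cite{Rifford} obtained smooth feedbacks that work for almost all initial states. Feedbacks that
are smooth outside a repulsive set were constructed in \cite{RiffordTrelat} in the absence of singular minimizers.

An inexact model causes a serious difficulty. A motion of size $\sigma$ in $h$ gives a displacement of order $\sigma^2$
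or less along the Lie brackets, whereas an error in the vector fields is felt at order $\sigma$. Continuous homogeneous
exponential stabilizers can in fact be destabilized by arbitrarily small model errors \cite{LMS}. Robust convergence was
achieved by periodically updated open-loop controls in \cite{BennaniRouchon,MorinSamson}, and robust hybrid controllers
were designed in \cite{PrieurTrelat}. Chained systems with structured uncertainty were treated in \cite{Jiang}. Patchy
feedbacks tolerate general small disturbances, but then yield convergence only to a neighbourhood of the target
\cite{AnconaBressan}. Universal adaptive controllers \cite{Martensson} and extremum seeking
\cite{Durr,Suttner18,Suttner20,GZ} cope with much greater uncertainty, but they rely on an internal state or on an
oscillating signal. As far as we know, it was not known whether a time-invariant memoryless feedback can ensure exact
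convergence even for all small perturbations of a general nonholonomic system.

Our starting point is the Speed-Gradient (SG) method \cite{F79}, in which the control is derived from the rate of change
of a goal function $Q$. Dolgopolik and Fradkov \cite{DF} applied a nonsmooth version of this method to the Brockett
integrator. Their law is time-invariant, has an arbitrarily small constant magnitude, is continuous along trajectories,
and steers to the origin every state off the axis $\{h = 0\}$. Both the law and its goal function are fitted to that one
system.

In this paper we show that these properties can be obtained without a model. For each $m \ge 2$ and each growth bound we
construct one law $u = \gamma \psi(h, Q(x))$, with $|\psi| = 1$ and $\psi$ smooth for $h \ne 0$. It serves every system
(\ref{NI}) that satisfies the rank condition on the axis, together with every smooth radially unbounded $Q$ whose
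restriction to the axis has one critical point. That point is stable, and under the growth bound it attracts all states
off the axis. Neither the point nor the value of $Q$ at it has to be known, and the actual input $v$ may differ from the
command $u$ by as much as $|u|/2$. This is an existence result: the law is intricate, and we give no rate of
convergence.

The coordinates $h$ play two roles in the construction. Their slow passage through a nested family of star-shaped
surfaces replaces a clock. Their rotation over thin spikes on these surfaces supplies virtual inputs, with which a
Speed-Gradient descent is carried out in $z$. Several ingredients come from elsewhere. The recovery of a gradient from
brackets of fields weighted by functions of $Q$ is the idea of \cite{Durr}, and was applied to nonholonomic directions
in \cite{Suttner18,Suttner20}. Running through a countable list of hypotheses goes back to \cite{Martensson}. Logical
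operations were realized by smooth flows in \cite{Brockett89}. Our coordinates are the radial gauge of the theory of
connections.

Section~\ref{Prelim} contains two standard facts. The model-free SG-algorithm is developed in Section~\ref{SGA}. In
Section~\ref{Main} we state the main theorem and turn this algorithm into a time-invariant feedback. General driftless
systems and their perturbations are considered in Section~\ref{Robust}.

\section{Preliminaries}
\label{Prelim}

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm or the corresponding operator norm. For a vector field $Z$
we denote by $\exp(Z)$ its time-one map and by $Zq$ the derivative of a function $q$ along it. For
$I = (i_1, \ldots, i_k)$ put $|I| = k$ and $Z_I = [\ldots[Z_{i_1}, Z_{i_2}], \ldots, Z_{i_k}]$.

The first lemma is the classical formula for nested commutators of flows \cite{MauhartMichor}, combined with Taylor's
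theorem.

\begin{lemma} \label{Lem_Comm}
Let $B$ be an iterated bracket of length $k$ of compactly supported fields $Z_j$. There is a composition $C_t$ of maps
$\exp(\pm t^{1/k} Z_j)$, whose form depends only on the form of $B$, such that
$$
  C_t(x) = x + t B(x) + O(t^{1 + 1/k}), \quad 0 \le t \le 1.
$$
The constant depends only on $k$, the dimension, and bounds for the derivatives of the $Z_j$ up to an order determined
by $k$.
\end{lemma}

We use it together with the convergence of Euler's method: if $Z$ is bounded and Lipschitz and
$E_t(x) = x + tZ(x) + o(t)$ uniformly, then the $j$th iterate of $E_{T/j}$ tends uniformly to $\exp(TZ)$.

A \textit{lift} of a Lipschitz curve $h(t)$ is a solution $x = (h, z)$ of (\ref{NI}) with $v = \dot h$.

\begin{lemma} \label{Lem_Lift}
Let $|A|, |DA| \le N$, and let $h, \bar h \colon [0, 1] \to \R^m$ be $\ell$-Lipschitz. Then their lifts with
$z(0) = \bar z(0)$ satisfy $\sup |z - \bar z| \le C(N, \ell) \sup |h - \bar h|$.
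\end{lemma}

\begin{proof}
We have
$$
  z(t) - \bar z(t) = \int_0^t A(x) \, d(h - \bar h) + \int_0^t \big( A(x) - A(\bar x) \big) \, d \bar h.
$$
Integrate the first term by parts and apply Gronwall's inequality.
\end{proof}

If $\sup |h - \bar h|$ is small enough, the bounds on $A$ are needed only within a fixed distance of the curve $x$.

\section{Model-Free Speed-Gradient Algorithm}
\label{SGA}

Consider a system with input fields $Y_j$ and a goal function $q$. If the brackets $Y_I$ were also available as inputs,
the SG-algorithm would produce the field $-\sum_I (Y_I q) Y_I$. Up to a nonnegative factor, this field can be generated
by controls that depend only on the value of $q$.

\begin{lemma} \label{Lem_Lie}
Let $J$ be an open interval, $\alpha \in C_c^\infty(J)$ and $|I| \le r$. For each $i$ the field
$$
  \alpha(q) \, (Y_i q)^{8r} \, (Y_I q) \, Y_I
$$
is a linear combination of iterated brackets of fields $\beta(q) Y_j$ with nonnegative $\beta \in C_c^\infty(J)$. The
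coefficients, the brackets and the functions $\beta$ do not depend on the fields $Y_j$ or on $q$. The lengths of the
brackets are bounded in terms of $r$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the linear space of expressions $U$ such that, for every $\alpha \in C_c^\infty(J)$, the field
$\alpha(q) U$ has a representation of this kind, with lengths bounded independently of $\alpha$ and $J$. Every $\alpha$
is a difference of two nonnegative functions of $C_c^\infty(J)$, so $Y_j \in \mathcal V$. Writing $\alpha$ for
$\alpha(q)$, we have
\begin{equation} \label{Bracket}
  [\alpha U, \beta V] = \alpha \beta [U, V] + \alpha \beta' (Uq) V - \alpha' \beta (Vq) U.
\end{equation}
Put $U * V = (Uq) V + (Vq) U$ and $\{\alpha, \beta\} = \alpha \beta' - \alpha' \beta$. Then
$$
  [\alpha U, \beta V] - [\beta U, \alpha V] = \{\alpha, \beta\} \, U * V.
$$
If $\chi \in C_c^\infty(J)$ equals $1$ near $\supp \alpha$, then $\{\alpha, q\chi\} - \{q\alpha, \chi\} = 2\alpha$.
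Hence $\mathcal V$ is closed under $*$. A direct computation gives
$$
  3 (U * U) * V - 2 \, U * (U * V) = 4 (Uq)^2 V.
$$
By polarization, $(Uq)(U'q) V \in \mathcal V$ for all $U, U', V \in \mathcal V$.

Let $\varphi = Y_i q$. The field $U' = \varphi Y_i = \frac12 Y_i * Y_i$ belongs to $\mathcal V$, and $U'q = \varphi^2$.
Thus $\varphi^2 U$ and $\varphi^2 (Vq) U$ belong to $\mathcal V$ whenever $U$ and $V$ do. By (\ref{Bracket}),
$$
  \alpha [\varphi^2 U, V] = [\alpha \varphi^2 U, \chi V] + \alpha' \varphi^2 (Vq) U,
$$
so that $[\varphi^2 U, V] \in \mathcal V$ as well. If $\varphi^k Z \in \mathcal V$ and $V \in \mathcal V$, it follows that
$$
  2 \varphi^{k + 4} [Z, V] = (k + 4) \varphi^2 [\varphi^{k + 2} Z, V] - (k + 2) [\varphi^{k + 4} Z, V] \in \mathcal V.
$$
By induction $\varphi^{4(|I| - 1)} Y_I \in \mathcal V$, and therefore $U = \varphi^{4r} Y_I \in \mathcal V$. Finally,
$U * U = 2 \varphi^{8r} (Y_I q) Y_I$.
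\end{proof}

We return to (\ref{NI}). A \textit{plant} is a pair $(A, Q)$, with any $l \ge 1$, where $A$ is smooth and
$Q \colon \R^{m + l} \to [0, \infty)$ is smooth and radially unbounded. Put $q(z) = Q(0, z)$, and let
$g_1, \ldots, g_m$ be the input fields of (\ref{NI}). The brackets $g_I$ with $|I| \ge 2$ have no $h$-component.

For $x = (h, z)$, lift the segment from $h$ to $0$ starting at $x$, and denote the end point by $(0, \zeta(x))$. Near any
compact part of the axis, $(h, \zeta)$ are smooth coordinates, and $\zeta = z$ on the axis. In these coordinates the
system reads
\begin{equation} \label{Gauge}
  \dot h = v, \quad \dot \zeta = Y(h, \zeta) v, \qquad Y(h, \zeta) h = 0.
\end{equation}
The last equality holds because $\zeta$ is constant along lifts of rays. If $|h| \le 1$ and
$|A|, |DA|, |\nabla Q| \le N$ along the lifted segment, then the variational equation and integration along the segment
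give
\begin{equation} \label{GaugeBounds}
  |Y(h, \zeta)| \le C_N, \qquad |Q(x) - q(\zeta)| \le C_N |h|.
\end{equation}

We regard the fields $Y(p, \cdot) e$ on $\R^l$ as virtual inputs. Given $R > 0$, a \textit{step} is a triple
$(\alpha, p, e)$, where $\alpha \in C_c^\infty(\R)$, $0 \le \alpha \le 1$, $0 < |p| < R/2$, and $e$ is a unit vector
orthogonal to $p$. For a given plant it acts on $\zeta$ by the map $\exp(\alpha(q) Y(p, \cdot) e)$. A \textit{program} is
a finite sequence of steps, and acts by composition. It has \textit{window} $J$ if all its functions $\alpha$ are
supported in the open interval $J$. By (\ref{Gauge}), every map $\exp(t \beta(q) Y(p, \cdot) v)$ with
$0 \le \beta \in C_c^\infty(J)$, $t \in \R$ and $v \in \R^m$ is the action of a program with window $J$.

Plants will be handled in countably many groups. For the brackets occurring in Lemma~\ref{Lem_Lie},
Lemma~\ref{Lem_Comm} uses a number of derivatives that is bounded in terms of $r$. Fix an integer $d(r)$ exceeding both
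this number and $r$ by at least $3$. Given positive integers $l, r, n_0, N_0$ and rationals $a < b$, consider the plants
with $z \in \R^l$ such that
\begin{enumerate}
\item $q(z) \ge b + 1$ for $|z| \ge n_0$;
\item the derivatives of $A$ and $Q$ of orders $0, \ldots, d(r) + 1$ are bounded by $N_0$ for $|x| \le n_0 + 1$;
\item $\sum_{2 \le |I| \le r} |g_I Q(0, z)| \ge 1/N_0$ whenever $a \le q(z) \le b$.
\end{enumerate}
We call this set a \textit{class with interval} $[a, b]$. There are countably many classes.

\begin{proposition} \label{Prp_Descent}
Let $\K$ be a class with interval $[a, b]$, and let $R > 0$ be sufficiently small, depending only on $\K$. For every open
interval $J \subset (a, b)$ and all $s_1 < s_2$ in $J$ there is a program with window $J$ that maps $\{q \le s_2\}$ into
$\{q < s_1\}$ for every plant in $\K$. This property persists under small changes of the vectors $p$ and $e$ in its
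steps.
\end{proposition}

\begin{proof}
Restrict the plants to the ball $|x| \le n_0 + 1$ and replace $\K$ by its closure in $C^{d(r)}$, which is compact. For
small $R$ the matrix $Y$ is defined for $|h| \le R$, $|\zeta| \le n_0$, and depends continuously on the plant in
$C^{d(r) - 1}$. All flows below are supported in the ball $|\zeta| < n_0$.

By (\ref{Gauge}), a bracket $g_I$ with $2 \le |I| \le r$ is a linear combination of brackets in $\zeta$, of length at most
$r$, of $h$-derivatives of the columns of $Y$. Suppose that at a point $\zeta$ all brackets of length at most $r$ of the
fields $Y(p, \cdot) v$, $0 < |p| < R/2$, annihilate $q$. Differentiating these identities with respect to the various
points $p$ at zero, we get $g_I Q(0, \zeta) = 0$ for $2 \le |I| \le r$. This is impossible if $a \le q(\zeta) \le b$. By
compactness there are finitely many pairs $(p_j, v_j)$ and $c_0 > 0$ such that, with $Y_j = Y(p_j, \cdot) v_j$, the field
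$$
  G = - \sum_{|I| \le r} (Y_I q) Y_I
$$
satisfies $Gq \le -c_0$ on $\{a \le q \le b\}$ for all plants in $\K$.

Take $s_0 \in J$ with $s_0 < s_1$. Choose nonnegative $\alpha, \chi \in C_c^\infty(J)$ with $\alpha > 0$ on $[s_0, s_2]$
and $\chi = 1$ near $\supp \alpha$. Put $\mu = \alpha(q) \sum_j (Y_j q)^{8r}$. Lemma~\ref{Lem_Lie} applies to $\mu G$,
but $\mu$ may vanish, so we also use small shifts of this field.

Let $W$ be a composition of maps $\exp(t_k \chi(q) Y_{j_k})$ with $\sum |t_k| \le t_*$, and put
$$
  Z_W(\zeta) = \mu(W\zeta) \, DW(\zeta)^{-1} G(W\zeta).
$$
The map $W$ is within $O(t_*)$ of the identity in $C^1$. For small $t_*$ we therefore have
$Z_W q \le - \frac12 c_0 \, \mu \circ W$.

For each plant and each $\zeta$ with $s_0 \le q(\zeta) \le s_2$ there is a $W$ with $\mu(W\zeta) > 0$. Otherwise all
$Y_j q$ vanish at $W\zeta$ whenever $\sum |t_k|$ is small, and so $q(W\zeta)$ does not depend on the $t_k$.
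Differentiation at $t_k = 0$ then gives $Y_I q(\zeta) = 0$ for $|I| \le r$, which contradicts $Gq < 0$. By compactness,
some finite sum $Z = \sum Z_W$ satisfies $Zq \le 0$ everywhere and $Zq \le -c_1 < 0$ on $\{s_0 \le q \le s_2\}$, for all
plants in $\K$. For large $T$ the map $\exp(TZ)$ takes $\{q \le s_2\}$ into $\{q \le s_0\}$.

By Lemmas~\ref{Lem_Lie} and~\ref{Lem_Comm} there are programs with window $J$ that act as
$\zeta + t \mu G(\zeta) + o(t)$, uniformly over $\K$. Conjugating them by each $W$ and composing the results, we obtain
programs that act as $\zeta + tZ(\zeta) + o(t)$. Euler's method now gives the required program. The last assertion
follows from compactness.
\end{proof}

\section{Stabilization of Nonholonomic Integrators}
\label{Main}

\subsection{Problem Formulation}

We look for a control law
\begin{equation} \label{Law}
  u = \gamma(h) \, \psi(h, Q(x)) \quad \text{if } h \ne 0, \qquad u = 0 \quad \text{if } h = 0,
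\end{equation}
where $|\psi| = 1$. The gain $\gamma$ may be any positive constant or, more generally, any bounded positive continuous
function on $\R^m \setminus \{0\}$. The actual input $v(t)$ is any measurable function such that
\begin{equation} \label{Error}
  |v - u| \le |u| / 2.
\end{equation}
This is a quantitative form of the acute angle condition of the SG-method. A solution is a nonextendable locally
absolutely continuous function that satisfies (\ref{NI}), (\ref{Law}) and (\ref{Error}) almost everywhere.

The size of a plant is measured by the nondecreasing function
$$
  \Theta(s) = s + \max \big\{ |A(x)| + |DA(x)| + |\nabla Q(x)| \colon Q(x) \le s + 2 \big\}.
$$
Let $M \colon [0, \infty) \to [1, \infty)$ be nondecreasing. A plant has \textit{growth at most} $M$ if for every $x_0$
there is a constant $C$ such that
\begin{equation} \label{Growth}
  \Theta\big( Q(x(t)) \big) \le C M\Big( \int_0^t |v| \Big)
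\end{equation}
along all trajectories of (\ref{NI}) starting at $x_0$. The controller does not know $C$.

For example, take $M(s) = \exp(s^2)$ and $Q = |x|^2$. Then (\ref{Growth}) holds if $A$ grows at most linearly and $DA$ at
most polynomially. It also holds if $A$ is polynomial and its $i$th row depends only on $h, z_1, \ldots, z_{i - 1}$. The
latter case includes all chained systems and all Carnot groups.

\begin{theorem} \label{Thm_Main}
For every $m \ge 2$ and every $M$ there is a smooth map $\psi \colon (\R^m \setminus \{0\}) \times \R \to S^{m - 1}$ with
the following property. Let $(A, Q)$ be a plant of any dimension such that
\begin{enumerate}
\item the fields $g_i$ and their iterated brackets span $\R^{m + l}$ at each point of the axis $\{h = 0\}$;
\item the function $Q(0, \cdot)$ has exactly one critical point $z^*$.
\end{enumerate}
Then for the closed-loop system (\ref{NI}), (\ref{Law}), (\ref{Error}):
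\begin{enumerate}
\item[(i)] the point $x^* = (0, z^*)$ is Lyapunov stable;
\item[(ii)] all solutions starting in some neighbourhood of the axis are bounded, and every bounded solution with
$h(0) \ne 0$ tends to $x^*$;
\item[(iii)] if the plant has growth at most $M$, then every solution with $h(0) \ne 0$ is defined on $[0, \infty)$ and
tends to $x^*$.
\end{enumerate}
Moreover, there is an arbitrarily small gain $\gamma$, independent of the plant, for which (\ref{Law}) is smooth on the
whole state space.
\end{theorem}

\subsection{Feedback Construction}

The feedback is assembled from blocks supported on disjoint spherical shells in the $h$-space. Given a field $k(h, y)$
and a continuous scalar function $y(t)$, we call a Lipschitz curve $h(t)$ a \textit{path of $k$ with signal $y$} if
$$
  |\dot h - k(h, y)| \le 3/4 \quad \text{a.e.}
$$
The next proposition describes one block.

\begin{proposition} \label{Prp_Block}
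Let $N \ge 1$, $0 < \varepsilon \le 1/2$, $R_0 > 0$ and a class $\K$ with interval $[a, b]$ be given. There are
$0 < R' < R < R_0$, a number $\ell$, and a smooth field $k(h, y)$ on $\{0 < |h| \le R\} \times \R$ with
$1 \le |k| \le \sqrt 2$, equal to $-h/|h|$ near $|h| = R$ and for $|h| \le R'$, such that the following holds.
\begin{enumerate}
\item[(a)] Every path of $k$, with any signal, has duration and length at most $\ell$.
\item[(b)] Let $x(t)$ be a lift of a path whose signal is $Q(x(t))$, for any plant with $|A|, |DA|, |\nabla Q| \le N$ on
$\{Q \le Q(x(0)) + 1\}$. Then $Q(x(t)) \le Q(x(0)) + \varepsilon$.
\item[(c)] If, in addition, the plant belongs to $\K$, $|h(0)| = R$ and $Q(x(0)) \le (a + 2b)/3$, then
$Q(x(t)) \le (2a + b)/3$ when $|h(t)| = R'$.
\end{enumerate}
\end{proposition}

We construct the field in this subsection and prove the proposition in the next one.

\medskip
\noindent\textit{Programs.} Put $s = \min\{\varepsilon, b - a\}/100$. Choose $R < \min\{R_0, 1\}$ so small that
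Proposition~\ref{Prp_Descent} applies and $C_N R \le s$. Let $c$ decrease in steps of $s$ from $(a + 2b)/3 + 2s$ to the
first value below $(2a + b)/3 - s$. For each $c$, Proposition~\ref{Prp_Descent} provides two programs:
\begin{align*}
  \pi'_c &\text{ has window } (c - 6s, c + 2s) \text{ and maps } \{q \le c + s\} \text{ into } \{q < c - 5s\}, \\
  \pi''_c &\text{ has window } (c - 4s, c + 4s) \text{ and maps } \{q \le c + 3s\} \text{ into } \{q < c - 2s\}.
\end{align*}
Two are needed because, for $m \ge 3$, a given path may execute only one of them correctly. Arrange the pairs
$\pi'_c, \pi''_c$ in order of decreasing $c$, and list all their steps as $(\alpha_i, p_i, e_i)$, $1 \le i \le n$. After a
small change, the directions $\omega_i = p_i/|p_i|$ are distinct.

Let $E_i$ be the plane spanned by $p_i$ and $e_i$. In connection with step $i$, the \textit{latitude} of
$\omega \in S^{m - 1}$ is $\dist(\omega, E_i)$, and $\theta$ is the polar angle of its projection to $E_i$. We let
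$\theta$ increase in the direction $e_i$ at $\omega_i$. Choose the origin of $\theta$ and a number $\theta_0 < 1/2$ so
that the \textit{gate}
$$
  \mathcal G_i = \{ \omega \in S^{m - 1} \colon |\theta| \le \theta_0, \ \dist(\omega, E_i) \le \theta_0 \}
$$
contains none of the points $\omega_1, \ldots, \omega_n$.

\medskip
\noindent\textit{Spikes.} The remaining parameters are large integers $K_1, \ldots, K_n$ and small numbers $R'$ and $w$,
to be chosen in this order. Put
$$
  \delta_i = \frac{1}{2 |p_i| K_i^3}, \qquad \delta_* = \min_i \delta_i^2, \qquad \eta = \frac{w}{24}.
$$
The $i$th \textit{spike} is the set $\{|\omega - \omega_i| \le \delta_i\}$ in $S^{m - 1}$. For large $K_i$ the spikes are
disjoint from one another and from the gates. Let $\chi_i \colon S^{m - 1} \to [0, 1]$ be smooth, supported in the $i$th
spike, and equal to $1$ for $|\omega - \omega_i| \le \delta_i - \delta_i^2$.

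We parametrize the shell $\Sigma = \{R' \le |h| \le R\}$ by
\begin{equation} \label{Param}
  h = \rho(\tau, \omega) \, \omega, \quad \omega = \Phi_\tau(\iota), \qquad (\tau, \iota) \in [0, 1] \times S^{m - 1}.
\end{equation}
Here $\Phi_\tau$ is a smooth isotopy of the sphere, and $\rho$ is smooth with $\rho(0, \cdot) = R$, $\rho(1, \cdot) = R'$
and $\partial_\tau \rho < 0$. Any such choice makes (\ref{Param}) a diffeomorphism.

The interval $[0, 1]$ is divided into finitely many \textit{layers}, and $\Phi_\tau$ is stationary near their end points.
Throughout the first layer $\Phi_\tau$ is stationary, and $\rho$ passes from $R$ to the expression
$$
  \rho(\tau, \omega) = (2 - \tau) R' + \sum_i \sigma_i(\tau) |p_i| \chi_i(\omega),
$$
which is used in all later layers. This is possible for $R' < R/4$. Initially all $\sigma_i$ equal $1$.

\medskip
\noindent\textit{Layers.} Fix a smooth function $\Gamma \colon \R \to \R$ with
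$$
  \Gamma' > 0, \quad \Gamma(\theta + 2\pi) = \Gamma(\theta) + 2\pi, \quad \Gamma(-\eta) = \eta, \quad
  \Gamma(\eta) = 2\pi - \eta.
$$
These conditions imply $0 \le \Gamma(\theta) - \theta \le 2\pi$. For $i = 1, \ldots, n$ we append the following layers.

\begin{enumerate}
\item \textit{Transfer}, for $i > 1$. If step $i$ opens a program $\pi''_c$, take a unit vector $e \in E_{i - 1}$. In one
layer move the points of the sphere along meridians so that $\{|\omega - e| \ge \delta_*/2\}$ is carried into
$\{|\omega + e| \le \delta_*\}$. Then, for every $i > 1$, carry $E_{i - 1}$ onto $E_i$ by at most $m$ plane rotations,
one per layer.

\item \textit{Stage $i$}, made of $K_i^3$ \textit{cycles} of two layers each. In the first layer of a cycle $\Phi_\tau$ is
stationary. Inside this layer we place a \textit{box}
$$
  D = \{ h \colon (1 - w) r_D \le |h| \le r_D, \ h/|h| \in \mathcal G_i \}
$$
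with a suitable $r_D \in (R', 2R')$. In the second layer only the angle $\theta$ changes. It moves monotonically, by
convex interpolation, to $\theta + \kappa (\Gamma(\theta) - \theta)$. Here $\kappa \in [0, 1]$ is a smooth function of the
latitude, equal to $1$ up to latitude $\theta_0$ and to $0$ from latitude $1/2$ on.

\item A layer in which $\Phi_\tau$ is stationary and $\sigma_i$ decreases from $1$ to $0$.
\end{enumerate}

In each layer, every point of the sphere is at rest or moves along a circle, in one direction and by at most one turn.

Divide stage $i$ into $K_i$ \textit{rounds}. Each round consists of $K_i$ \textit{groups}, numbered
$j = 0, \ldots, K_i - 1$, of $K_i$ cycles each. Let $\lambda \colon \R \to [-1, 1]$ be smooth, equal to $-1$ on
$(-\infty, 0]$ and to $1$ on $[1, \infty)$. To a box $D$ in group $j$ we assign the switching function
$$
  \lambda_D(y) = \lambda\big( K_i \alpha_i(y) - j \big).
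$$
Denote by $e_D(h)$ the unit vector in the direction of increasing $\theta$.

\medskip
\noindent\textit{The field.} Let $X$ be the unit field on $\Sigma$ tangent to the curves $\iota = \mathrm{const}$ and
directed so that $X\tau > 0$. It equals $-h/|h|$ on the boxes and near $\partial \Sigma$. To keep paths close to these
curves in spite of the actuator error, we add a rapidly oscillating transversal field.

Let $\xi_1, \ldots, \xi_{m - 1}$ be stereographic coordinates of $\iota$ with pole $\iota_0$. Let $\Omega$ be the interior
of $\Sigma$ with the boxes and the curve $\iota = \iota_0$ removed. For $\nu = 1, 2, \ldots$ put
$V_\nu(h) = \sum_j \cos(\nu \xi_j)$ and
\begin{equation} \label{Field}
  k_\nu(h, y) = X + \vartheta_\nu \frac{\nabla V_\nu}{\sqrt{1 + |\nabla V_\nu|^2}}
  + \sum_D \vartheta_{D, \nu} \, \lambda_D(y) \, e_D.
\end{equation}
Here $\vartheta_\nu(h)$ and $\vartheta_{D, \nu}(h)$ are smooth cut-off functions with values in $[0, 1]$, compactly
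supported in $\Omega$ and in the interior of $D$ respectively. On any compact subset of these open sets they equal $1$
for large $\nu$.

The terms added to $X$ in (\ref{Field}) are orthogonal to $X$ and have disjoint supports. Hence
$1 \le |k_\nu| \le \sqrt 2$. We extend $k_\nu$ by $-h/|h|$ for $|h| < R'$. The field $k$ will be $k_\nu$ for a large
$\nu$.

\subsection{Properties of the Designed Control Law}

We first study the limit $\nu \to \infty$. A Lipschitz curve in $\Sigma$ is an \textit{ideal path with signal $y$} if,
almost everywhere,
\begin{gather}
  |\dot h| \le 3, \quad \dot h \cdot X \ge 1/4, \quad \dot h \text{ is parallel to } X \text{ outside the boxes},
  \label{Ideal1} \\
  |\dot h - X - \lambda_D(y) e_D| \le 3/4 \quad \text{in the interior of each box } D. \label{Ideal2}
\end{gather}
On a box $\nabla \tau$ is a positive multiple of $X$. Thus (\ref{Ideal1}) alone gives a positive lower bound for
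$\dot \tau$, and so an upper bound $T_0$ for the duration.

\begin{lemma} \label{Lem_Ideal}
The parameters $K_i$, $R'$, $w$ and a number $\varepsilon_0 > 0$ can be chosen so that the following holds. Let $x(t)$ be
a lift of an ideal path. Suppose that (\ref{GaugeBounds}) holds along it and that $|y - Q(x)| \le \varepsilon_0$. Then
$Q(x(t)) \le Q(x(0)) + 14 s$. If, in addition, the plant belongs to $\K$, the path runs from the first layer to the last,
and $Q(x(0)) \le (a + 2b)/3 + s$, then $Q \le (2a + b)/3 - s$ at its end.
\end{lemma}

\begin{proof}
Each of the numbers $K_1, \ldots, K_n, 1/R', 1/w, 1/\varepsilon_0$ is taken large in terms of the preceding ones. We
write $o(1)$ for quantities that can be made arbitrarily small in this way, uniformly over paths and plants. Constants in
$O(\cdot)$ depend only on $N$, $\K$ and the programs. Put $\omega = h/|h|$.

\smallskip
\textit{1. Passage through a box.} By (\ref{Ideal1}), the path spends time at most $4 w r_D$ in $D$, so $\omega$ travels
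there at most $24 w$. We take $w$ so small that the sum of these distances over all boxes is less than $\delta_*/2$.
Within a stage the latitude changes only in the boxes.

A full crossing of a box takes time at least $w r_D/3$. Suppose that the path enters with $|\theta| \le \theta_0/2$ and
latitude at most $3\theta_0/4$, and that $\lambda_D(y)$ is identically $1$, or identically $-1$, during the crossing.
The path does not reach the sides of the box, and (\ref{Ideal2}) gives $\pm \dot \theta \ge 1/(4 r_D)$ with the
corresponding sign. Hence $\theta$ changes by at least $2\eta$, with that sign.

\smallskip
\textit{2. Parasitic motion.} By (\ref{Gauge}),
\begin{equation} \label{dZeta}
  d\zeta = \rho \, Y(\rho \omega, \zeta) \, d\omega.
\end{equation}
Off the spikes that are still present, $\rho \le 2R'$. The part of a circle that lies in the $j$th spike has length at
most $2\pi \delta_j$. Therefore the total displacement of $\zeta$ outside the stages is
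$O(\delta_1 + \dots + \delta_n + R') = o(1)$. During stage $i$ the displacement acquired off the $i$th spike is
$$
  O\big( K_i^3 (\delta_{i + 1} + \dots + \delta_n + R') \big),
$$
and we make it less than $K_i^{-2}$. Each pass over the $i$th spike moves $\zeta$ by $O(K_i^{-3})$.

\smallskip
\textit{3. Counting the passes.} A path whose latitude exceeds $\theta_0/2$ at some moment of stage $i$ does not meet the
$i$th spike during this stage. Consider any other path, and treat $\theta$ as a continuous real function along it. Let
$\theta^-$ and $\theta^+$ be its values before and after a cycle. Part 1 and the properties of $\Gamma$ give, for every
integer $j$,
$$
\begin{array}{lll}
  \theta^- \le 2\pi j + \eta & \Longrightarrow \quad \theta^+ \le 2\pi(j + 1) + \eta & \text{in all cases}, \\
  \theta^- \ge 2\pi j - \eta & \Longrightarrow \quad \theta^+ \ge 2\pi(j + 1) - \eta & \text{if } \lambda_D = 1, \\
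  \theta^- \le 2\pi j + \eta & \Longrightarrow \quad \theta^+ \le 2\pi j + \eta & \text{if } \lambda_D = -1.
\end{array}
$$
The conditions on $\lambda_D$ are required only while the path is in the box. Indeed, after the first layer of the cycle
the angle is at most $2\pi(j + 1) - \eta$ in the first case, at least $2\pi j + \eta$ in the second, and at most
$2\pi j - \eta$ in the third. The second layer then applies $\Gamma$.

The angle can decrease only in the gate, so the spike is crossed only in the positive direction. Consequently, the number
of passes in any $L$ consecutive cycles is at most $L + O(1)$. It is $L + O(1)$ if $\lambda_D = 1$ throughout, and $O(1)$
if $\lambda_D = -1$ throughout.

\smallskip
\textit{4. The effect of a stage.} We claim the following.
\begin{enumerate}
\item[(A)] On any time interval of stage $i$ on which $q(\zeta)$ lies outside the window of the current program, $\zeta$
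changes by $o(1)$.
\item[(B)] Suppose that the plant belongs to $\K$, and that throughout stage $i$ we have $q(\zeta) \le b$ and latitude at
most $2\delta_*$. Then the stage acts on $\zeta$ as the step $(\alpha_i, p_i, e_i)$, up to an error $o(1)$.
\end{enumerate}
In the boxes $|y - q(\zeta)| \le 2 C_N R' + \varepsilon_0$. In case (A) this gives $\alpha_i(y) = 0$, and hence
$\lambda_D = -1$. So (A) follows from parts 2 and 3.

To prove (B), write $K = K_i$. For plants in $\K$ the matrix $Y$ is uniformly Lipschitz. A full pass over the spike has
angular length $2\delta_i + O(\delta_i^2)$ and direction $e_i + O(\delta_i)$. Except on a part of length
$O(\delta_i^2)$, it has $\rho = |p_i| + O(R')$. By (\ref{dZeta}), it changes $\zeta$ by
$$
  K^{-3} \big( Y(p_i, \zeta) e_i + O(1/K) \big).
$$
Let $\zeta_0$ be the value of $\zeta$ at the start of a round. The round has $O(K^2)$ passes, so $\zeta$ stays within
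$O(1/K)$ of $\zeta_0$. Hence $K \alpha_i(y) = K \alpha_i(q(\zeta_0)) + O(1)$ in its boxes.

It follows that $\lambda_D = 1$ in $K \alpha_i(q(\zeta_0)) + O(1)$ groups, and $\lambda_D = -1$ in all but $O(1)$ of the
others. By part 3 the round has $K^2 \alpha_i(q(\zeta_0)) + O(K)$ passes. It therefore changes $\zeta$ by
$$
  K^{-1} \alpha_i(q(\zeta_0)) \, Y(p_i, \zeta_0) e_i + O(K^{-2}).
$$
The $K$ rounds form Euler's scheme for the step, and (B) follows.

\smallskip
\textit{5. The first assertion.} Let $q_0 = q(\zeta(0))$. The programs with $c - 6s > q_0 + s$ come first. Their windows
lie above $q_0 + s$, so by (A) and part 2 they change $q$ by $o(1)$. The windows of all the remaining programs lie below
$q_0 + 11 s$. Applying (A) on the intervals where $q$ exceeds this value, we get $q \le q_0 + 11s + o(1) \le q_0 + 12 s$.
Since $|Q - q| \le s$, the first assertion follows.

\smallskip
\textit{6. The second assertion.} By part 5, $q < b$ along the whole path, and initially $q$ does not exceed the first
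value of $c$. We show that if $q \le c$ before the pair $\pi'_c, \pi''_c$, then $q \le c - 2s + o(1)$ after it. Note that
the rotations in a transfer turn the latitude with respect to $E_{i - 1}$ into the latitude with respect to $E_i$.

Suppose that the latitude at the start of the first stage of $\pi'_c$ is at most $\delta_*$. Then (B) applies to all
stages of this program, and at its end $q \le c - 5s + o(1)$. This value is below the window of $\pi''_c$. By (A), that
program changes it by $o(1)$.

In the opposite case, (A) still gives $q \le c + 2s + o(1)$ at the end of $\pi'_c$, and the latitude at that moment is at
least $\delta_*/2$. The motion along meridians reduces the latitude to at most $\delta_*$. Hence (B) applies to all stages
of $\pi''_c$, and at its end $q \le c - 2s + o(1)$.

In both cases $q \le c - s$ afterwards. By induction this holds for the last value of $c$, and then
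$Q \le c < (2a + b)/3 - s$.
\end{proof}

From now on the parameters of Lemma~\ref{Lem_Ideal} are fixed.

\begin{lemma} \label{Lem_Limit}
Let $L, \varepsilon_1 > 0$. For all large $\nu$, every path of $k_\nu$ in $\Sigma$, with any signal, has duration at most
$T_0 + 1$. If the signal $y$ is $L$-Lipschitz, then there is an ideal path $\bar h$ with signal $\bar y$ such that, after
both are linearly reparametrized by $[0, 1]$, we have $|h - \bar h| + |y - \bar y| \le \varepsilon_1$.
\end{lemma}

\begin{proof}
We first show that, while a path stays in a fixed compact subset of $\Omega$, each $\xi_j$ changes by $O(1/\nu)$. The
positive constants $c_i$ below depend on this subset but not on $\nu$.

Put $S = (\sum_j \sin^2 \nu \xi_j)^{1/2}$. The gradients $\nabla \xi_j$ are independent, so
$|\nabla V_\nu| \ge c_1 \nu S$. Since $X V_\nu = 0$, along the path we have
$$
  \dot V_\nu \ge |\nabla V_\nu| \bigg( \frac{|\nabla V_\nu|}{\sqrt{1 + |\nabla V_\nu|^2}} - \frac34 \bigg)
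  \ge \frac{c_1 \nu S}{8} \qquad \text{whenever } S \ge \frac{2}{c_1 \nu}.
$$
The inequality $\sin^2 t \ge 1 - |\cos t|$ gives $S^2 \ge \dist(V_\nu, \Z)$. Thus $V_\nu$ increases except within
$O(\nu^{-2})$ of an integer. Between any two instants it can therefore lose at most $O(\nu^{-2})$.

On the other hand, it takes $\nu \xi_j$ time at least $c_2/\nu$ to cross one of the intervals
$[\pi/4, 3\pi/4] + \pi \Z$. During such a crossing $S \ge 1/\sqrt 2$, and $V_\nu$ gains at least $c_3$. Since
$|V_\nu| \le m - 1$, the number of crossings is bounded independently of $\nu$ for large $\nu$. This proves the claim.

Now take any sequence of paths $h_\nu$ of $k_\nu$ with $\nu \to \infty$ and bounded durations. They are $3$-Lipschitz.
Along a subsequence the durations converge, the paths converge uniformly to a curve $\bar h$, and the derivatives converge
weakly. The inequality $\dot h_\nu \cdot X(h_\nu) \ge 1/4$ passes to the limit.

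By the claim, $\iota(\bar h)$ is locally constant while $\bar h \in \Omega$. Its derivative also vanishes almost
everywhere on the set where $\iota(\bar h) = \iota_0$, and $\bar h$ can meet $\partial \Sigma$ only at its end points.
Hence $\bar h$ satisfies (\ref{Ideal1}), and its duration is at most $T_0$. If the first assertion were false, we could
apply this to paths of duration $T_0 + 1$ and get a contradiction.

Suppose also that the signals $y_\nu$ are $L$-Lipschitz. Along a further subsequence, either they converge uniformly to
some $\bar y$, or $|y_\nu| \to \infty$ uniformly. In the latter case all $\lambda_D(y_\nu)$ eventually equal $-1$, and we
take $\bar y = y_\nu$. In both cases (\ref{Ideal2}) passes to the weak limit by convexity. So no sequence of paths can
violate the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prp_Block}]
For $|h| \le R'$ the radius decreases at a rate of at least $1/4$. Together with Lemma~\ref{Lem_Limit} this gives (a). It
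also shows that in (b) the part of the path with $|h| \le R'$ changes $Q$ by $O(R')$. We may assume that this change is
at most $s$.

Let $x(t)$ be as in (b). Stop it when $|h| = R'$ or when $Q$ reaches $Q(x(0)) + 1/2$. Up to that time the signal is
Lipschitz with constant $L = 3N(1 + N)$. Let $\bar h$, $\bar y$ be given by Lemma~\ref{Lem_Limit}, and let $\bar x$ be
the lift of $\bar h$ with $\bar z(0) = z(0)$.

By Lemma~\ref{Lem_Lift}, $|x - \bar x| \le C \varepsilon_1$ with $C$ independent of $\nu$. For small $\varepsilon_1$ we
thus have $|Q(x) - Q(\bar x)| \le s$ and $|\bar y - Q(\bar x)| \le \varepsilon_0$. The radial lifts from points of
$\bar x$ remain in $\{Q \le Q(x(0)) + 1\}$, so (\ref{GaugeBounds}) holds along $\bar x$.

Lemma~\ref{Lem_Ideal} now yields $Q(x(t)) \le Q(x(0)) + 16 s$. In particular the level $Q(x(0)) + 1/2$ is not reached,
and (b) follows since $17 s < \varepsilon$. In the situation of (c), for small $\varepsilon_1$ the path $\bar h$ runs from
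the first layer to the last. The second assertion of Lemma~\ref{Lem_Ideal} then gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_Main}]
Let $\K_1, \K_2, \ldots$ be a list in which every class occurs infinitely often. Apply Proposition~\ref{Prp_Block}
successively to $\K_j$ with
$$
  \varepsilon = 2^{-j}, \qquad N = N_j = j \, M(j + \ell_1 + \dots + \ell_{j - 1}), \qquad R_0 = R'_{j - 1}/2,
$$
where $R'_0 = 1$, and denote the resulting constants by $R_j$, $R'_j$, $\ell_j$. The sequence $N_j$ increases to
infinity, and $R_j \to 0$. Let $k$ be the $j$th field for $R_{j + 1} < |h| \le R_j$, and let $k = -h/|h|$ for
$|h| > R_1$. Then $k$ is smooth for $h \ne 0$. Put $\psi = k/|k|$.

Off the axis, make the change of time $dt' = \gamma \, dt/|k|$. Since $|k|/2 < 3/4$, condition (\ref{Error}) turns every
solution into a lift of a path of $k$ with signal $Q(x)$. The spheres $|h| = R_j$ can be crossed only inwards. In
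particular, a solution that is on the axis remains at rest.

By (a), a solution with $h(0) \ne 0$ crosses the successive shells one after another, unless it escapes to infinity in
one of them. If it crosses them all, then $h(t) \to 0$ as $t$ tends to some $T \le \infty$. Repeated use of (b) shows that
\begin{equation} \label{Key}
  |h(t_0)| \le R_j, \ \ \Theta(Q(x(t_0))) \le N_j \quad \Longrightarrow \quad
  Q(x(t)) \le Q(x(t_0)) + 2^{1 - j} \ \ \forall t \ge t_0.
\end{equation}

The point $z^*$ is the unique minimizer of $q$. Hence the compact sets $\{|h| \le \delta, \ Q \le Q(x^*) + \delta\}$
shrink to $x^*$ as $\delta \to 0$, and (i) follows from (\ref{Key}). Every point of the axis has a neighbourhood on which
the hypothesis of (\ref{Key}) holds for some $j$. This gives the first part of (ii).

Let $x(t)$ be a bounded solution with $h(0) \ne 0$. Then (\ref{Key}) applies for all $t_0$ close to $T$, with
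$j \to \infty$ as $t_0 \to T$. Consequently, $Q(x(t))$ has a limit $c \ge Q(x^*)$.

Suppose that $c > Q(x^*)$. Choose rationals $b > a > Q(x^*)$ with $(2a + b)/3 < c < (a + 2b)/3$. On the compact set
$\{a \le q \le b\}$ we have $\nabla q \ne 0$, and the brackets $g_I$ with $|I| \ge 2$ span the $z$-directions. Hence the
plant belongs to a class with interval $[a, b]$. This class equals $\K_j$ for arbitrarily large $j$. By (c),
$Q \le (2a + b)/3$ at instants arbitrarily close to $T$, which is a contradiction. Thus $c = Q(x^*)$ and
$x(t) \to x^*$. If $T$ is finite, the solution stays at $x^*$ afterwards. This proves (ii).

Assume (\ref{Growth}), and let $h(0) \ne 0$. Before the path reaches the sphere $|h| = R_j$, its length is at most
$12 |h(0)| + \ell_1 + \dots + \ell_{j - 1}$. So the solution cannot escape to infinity in any shell, and for large $j$ it
reaches this sphere with $\Theta(Q) \le N_j$. By (\ref{Key}) it is bounded, and (iii) follows from (ii).

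Finally, on each compact set of values $h \ne 0$ the derivatives of $\psi$ are bounded uniformly in $y$. Let $\phi_j$ be
a locally finite smooth partition of unity on $\R^m \setminus \{0\}$ with compact supports. Take
$\gamma = \sum_j \gamma_j \phi_j$, with $\gamma_j > 0$ so small that $\gamma_j \phi_j \psi$ has $C^j$ norm at most
$2^{-j}$. Then $\gamma \psi$ extends smoothly by zero to $h = 0$.
\end{proof}

\noindent{\em Remark~1}.~For a constant gain, $|u| = \gamma$ and the control is continuous along every solution until the
axis is reached. For the solutions in (ii) and (iii) that start off the axis, this can happen only at $x^*$. The
exceptional set is the same axis as in \cite{DF}. For the smooth version of the law, an exceptional set is unavoidable by
Brockett's theorem.

\smallskip
\noindent{\em Remark~2}.~Some knowledge of the control directions is necessary. A time-invariant law cannot serve both
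$v = u$ and $v = -u$. Indeed, a nonconstant solution of the first system that tends to $x^*$, run backwards, shows that
$x^*$ is unstable for the second.

\section{Robust Stabilization of Driftless Systems}
\label{Robust}

Because actuator errors are allowed, Theorem~\ref{Thm_Main} applies to systems that do not have the form (\ref{NI}).
Consider
\begin{equation} \label{General}
  \dot x = F(x) u = \sum_{i = 1}^m u_i f_i(x), \qquad x \in \R^{m + l}, \quad m \ge 2, \quad l \ge 1,
\end{equation}
with smooth $f_i$. Let $\psi$ be the map of Theorem~\ref{Thm_Main}.

\begin{corollary}
Suppose that the brackets $f_I$, $|I| \le r$, span $\R^{m + l}$ at the origin. Let $H$ be an $m \times (m + l)$ matrix
such that $HF(0)$ differs from the identity by less than $1/2$ in norm. Apply the law (\ref{Law}) with $h = Hx$ and
$Q = |x|^2$. Then the origin is Lyapunov stable for (\ref{General}), and it has a neighbourhood $U$ such that every
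solution starting in $U \setminus \ker H$ tends to the origin. The same holds, with the same law and the same $U$, for
all smooth systems sufficiently $C^r$-close to (\ref{General}) on a fixed ball about the origin.
\end{corollary}

\begin{proof}
The matrix $H$ has rank $m$, so $h$ can be completed to linear coordinates $(h, z)$. Choose a small closed ball $B$ about
the origin on which the rank condition holds and $HF(x)$ is within $1/2$ of the identity. This can be done for
(\ref{General}) and all nearby systems at once. With $v = HF(x) u$ each of these systems takes the form (\ref{NI}),
(\ref{Error}) on $B$. An invertible change of input preserves the rank condition.

Multiply $A$ by a fixed cut-off function that is supported in $B$ and equals $1$ on a smaller concentric ball $B'$. The
functions $\Theta$ of the resulting plants have a common bound. By (\ref{Key}) the origin is stable, and all solutions
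starting in a common neighbourhood $U$ remain in the ball of half the radius of $B'$. The proof of (ii) uses the rank
condition only where $q$ is close to the limit value $c$, so it applies to these solutions.
\end{proof}

A matrix $H$ exists whenever $f_1(0), \ldots, f_m(0)$ are independent, and a rough estimate of these vectors is enough to
find one. Nothing has to be known about the brackets, including their signs and the length needed in the rank condition.

\smallskip
\noindent{\em Remark~3}.~For the Brockett integrator the conclusion is global. Let $F$ be smooth, and let $F$ and $DF$ be
uniformly close on $\R^3$ to those of the integrator. Then the rank condition holds on the $x_3$-axis, and $A$ and $DA$
grow at most linearly. Take $M(s) = \exp(s^2)$ and $Q = |x|^2$. By Theorem~\ref{Thm_Main}, one time-invariant law steers
all these systems to the origin from every point off the $x_3$-axis.

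\section{Conclusion}

Almost global stabilization of a nonholonomic integrator needs neither a model, nor a clock, nor memory. Under the rank
condition, the stated assumptions on the goal function and a growth bound fixed in advance, it is enough to measure the
actuated coordinates and the value of the goal function. One law then serves systems of all dimensions and all degrees of
nonholonomy, and it tolerates large relative actuator errors. Locally it applies to every bracket generating driftless
system with independent inputs and to all nearby systems.

The law assumes exact measurements, and we do not claim that the convergence is fast or that it is uniform near the axis.
It remains open which rates are possible for robust time-invariant feedback, and how much measurement noise such feedback
can tolerate.

\end{document}
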